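\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\AML}{A_{\mathrm{ML}}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}

\title{Exhaustive Search is Essentially Optimal for Maximum-Likelihood SIS Network Reconstruction under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum-likelihood network reconstruction for the sampled-time SIS process is known to be NP-hard. On $N$ nodes, it can be solved by trying all $2^L$ graphs, where $L=N(N-1)/2$. We prove that, under the Strong Exponential Time Hypothesis, the factor $2^L$ cannot be lowered to $2^{(1-\varepsilon)L}$ for any $\varepsilon>0$. The bound persists if the output only has to agree on a fraction $1/2+\varepsilon$ of the node pairs with some graph whose log-likelihood is within $n^{1-\varepsilon}$ of the maximum, where $n$ is the observation length. This relaxed task is also NP-hard. Furthermore, approximating the negative log-likelihood within a factor $1+c\min\{\Delta,\log n\}$ is NP-hard for some $c>0$, where $\Delta$ is the maximum degree of the true graph. All lower bounds concern worst-case observations, fixed rates and a sampling time that is at least inverse polynomial in $N$. They hold for every sequence of connected true graphs, which for NP-hardness has to be computable in polynomial time.
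\end{abstract}

\section{Introduction}

We study how much computation is needed to find the graph that best explains an observed susceptible-infected-susceptible (SIS) epidemic. The setting is that of Prasse and Van Mieghem \cite{PVM}. A sampled-time SIS process with known infection rate $\beta$, known curing rate $\delta$ and no self-infections runs on a connected graph with $N$ nodes and adjacency matrix $A$. The viral state $x[t]\in\{0,1\}^N$ indicates which nodes are infected at time $t$. All graphs are simple and undirected, $L=N(N-1)/2$ is the number of node pairs, and $\log$ is the natural logarithm.

\begin{definition}[SIS Network Reconstruction]\label{def:ml}
Given a viral state sequence $x[1],\dots,x[n]$ of positive probability under the true matrix $A$, find an $N\times N$ adjacency matrix $\hat A=\AML$ which maximises
\begin{equation}\label{eq:f}
f(\hat A)=\sum_{t=1}^{n-1}\log\Pr\left[x[t+1]\,\big|\,x[t],\hat A\right]\in[-\infty,0].
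\end{equation}
\end{definition}

The main theorem of \cite{PVM} states that computing the maximum-likelihood (ML) estimate $\AML$ is NP-hard for every connected $A$. Its proof stores a maximum cut instance in $N-2$ potential links of a single node. It therefore leaves room for an algorithm with running time $2^{O(N)}$, whereas exhaustive search examines $2^L$ graphs. Moreover, the theorem concerns only the exact maximiser. Two questions remain:
\begin{enumerate}
\item \textit{By how much can exhaustive search be improved?}
\item \textit{Does the problem become easier if an inaccurate estimate is acceptable?}
\end{enumerate}
To treat both questions at once, we allow errors in the likelihood as well as in the links.

\begin{definition}[$\varepsilon$-Estimate]\label{def:weak}
Let $0<\varepsilon<1/2$. An adjacency matrix $\hat A$ is \emph{near-optimal} if $f(\hat A)\ge f(\AML)-n^{1-\varepsilon}$. An \emph{$\varepsilon$-estimate} is an adjacency matrix which agrees with some near-optimal matrix on at least $(1/2+\varepsilon)L$ node pairs.
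\end{definition}

The ML estimate is an $\varepsilon$-estimate, and tossing a coin for every node pair already gives an expected agreement of $L/2$ with it. We assume throughout that the rates are fixed and that the sampling time is at least inverse polynomial in $N$. Our main result, Theorem \ref{thm:main}, states that under the Strong Exponential Time Hypothesis no algorithm computes an $\varepsilon$-estimate in time $2^{(1-\varepsilon)L}(nN)^{O(1)}$. Thus \emph{exhaustive search has the optimal exponent, including its leading constant}. This holds for every sequence of connected true graphs, for instance for paths. If the true graphs are computable in polynomial time, then computing an $\varepsilon$-estimate is also NP-hard. For such graphs, Theorem \ref{thm:ratio} adds a hardness result for the relative error of the log-likelihood. It is tight up to a constant factor when the sampling time is at most half of its largest admissible value.

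The proof of Theorem \ref{thm:main} stores one variable of a Boolean formula in almost every node pair. The variables of a clause are placed on \emph{disjoint} pairs. They interact through the probability that the viral state does not change, whose logarithm is slightly non-linear in a cut size. This gives interactions of every fixed order. They are weak, they have a prescribed sign, and they involve unwanted node pairs. Section \ref{sec:reduction} removes these three obstacles.

We know of no lower bound for Definition \ref{def:ml} beyond that of \cite{PVM}. Related hardness results concern the inference of a network with a limited number of links from cascades \cite{GLK} and the inference of an outbreak on a known network \cite{MAV}. Learning the graph from a \emph{random} SIS trajectory, as in \cite{EMT}, is a different question from the worst-case question considered here. From \cite{PVM} we take the approach of designing a viral state sequence, together with three devices: enforcing a link by a single infection, keeping a known neighbour infected, and setting weights by repetition. Other borrowed ideas are credited where they are used.

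\section{Sampled-Time SIS Process}\label{sec:sis}

We identify a viral state with its set $S$ of infected nodes, and we write $\cut_A(S)$ for the number of links with exactly one end in $S$. For the sampling time $T$, let $\beta_T=\beta T$ and $\delta_T=\delta T$. One step from the state $S$ has one of the following outcomes.
\begin{description}
\item[Curing] A given node $i\in S$ leaves $S$ with probability $\delta_T$.
\item[Infection] A given node $i\notin S$ joins $S$ with probability $\beta_T\sum_{j\in S}a_{ij}$.
\item[No change] The state remains $S$ with probability $1-\delta_T|S|-\beta_T\cut_A(S)$.
\end{description}
The rates $\beta,\delta$ are positive rational constants, and $\tau=\beta/\delta$. The sampling time $T=T(N)$ is rational and computable in time polynomial in $N$. We assume that, for some constant $c_0$,
\begin{equation}\label{eq:T}
\rho:=\max_{0\le m\le N}\big(\delta_Tm+\beta_Tm(N-m)\big)\le1
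\qquad\text{and}\qquad T\ge N^{-c_0}.
\end{equation}
The first condition says that the expressions above are probabilities for all graphs. It implies $\beta_T,\delta_T=O(N^{-2})$. The second condition is not stated in \cite{PVM}, but the sequences constructed there also have length $\Omega(1/\beta_T)$, so that their length is polynomial only under this condition.

\section{Satisfiability}\label{sec:sat}

A $k$-CNF formula is a conjunction of clauses with at most $k$ literals each, and $k$-SAT is the problem of deciding whether such a formula on $\nu$ variables is satisfiable. We may assume that no clause is empty or contains a variable twice. The problem 3-SAT remains NP-complete if each variable occurs in at most four clauses \cite{Tovey}. The following two hypotheses go back to \cite{IP,IPZ}. All algorithms in this work are deterministic.

\begin{definition}[Exponential Time Hypotheses]
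The \emph{Exponential Time Hypothesis} (ETH) states that, for some $\alpha>0$, 3-SAT cannot be solved in time $O(2^{\alpha\nu})$. The \emph{Strong Exponential Time Hypothesis} (SETH) states that for every $\alpha<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\alpha\nu})$.
\end{definition}

We use the \emph{sparsification lemma} \cite{IPZ}, in the form given in \cite{IP}: for every $k$ and $\eta>0$ there is a constant $c$ such that any $k$-CNF formula on $\nu$ variables can be written, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $c$ clauses.

Our reduction starts from formulas whose variables are arranged in small matrices.

\begin{definition}[Block Formula]\label{def:block}
An \emph{$(s,k,D)$-block formula} is a $k$-CNF formula whose variables are the entries of $s\times s$ zero-one matrices $Z_y$, $y\in Y$, called \emph{blocks}. The variables of a clause lie in pairwise different blocks, and each block occurs in at most $D$ clauses. For each block, row sums and column sums are prescribed which are attained by at least one zero-one matrix. An assignment with the prescribed sums is \emph{admissible}.
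\end{definition}

A block has $2^{s^2}$ values, but at most $(s+1)^{2s}$ choices of row and column sums. For large $s$, these sums can therefore be guessed at little cost in the exponent.

\section{Reduction of Satisfiability to SIS Network Reconstruction}\label{sec:reduction}

The reduction consists of four lemmas. In all of them, $s,k,D$, $\eta\in(0,1)$ and $\varepsilon\in(0,1/2)$ are constants, and $N$ is sufficiently large. Implied constants and degrees of polynomials may depend on these parameters and on $\beta,\delta,c_0$. The input is a tree $\mathcal T$ on the $N$ nodes, which will be a spanning tree of the true graph, and an $(s,k,D)$-block formula with
\begin{equation}\label{eq:rate}
s^2|Y|\le(1-\eta)L.
\end{equation}

We form $\lfloor N/s\rfloor$ disjoint \emph{groups} of $s$ nodes, and we store each block in the $s^2$ node pairs between two groups. Blocks that share a clause have to be placed so that no other variable lies between them.

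\begin{lemma}[Placing the Blocks]\label{lem:place}
In polynomial time, one can assign two different groups $U_y,V_y$ to every $y\in Y$ such that the following holds, where the unordered pairs $\{U_y,V_y\}$ are called \emph{occupied}.
\begin{enumerate}
\item[(a)] Different blocks occupy different pairs.
\item[(b)] No link of $\mathcal T$ joins $U_y$ to $V_y$.
\item[(c)] If two different blocks $y,z$ share a clause, $X\in\{U_y,V_y\}$ and $X'\in\{U_z,V_z\}$, then $X\ne X'$ and $\{X,X'\}$ is not occupied.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:place}.
\end{proof}

From now on, the block $Z_y$ is identified with the submatrix of $\hat A$ with rows $U_y$ and columns $V_y$, so that every variable is a node pair. We call $\hat A$ \emph{proper} if it contains $\mathcal T$, its blocks form an admissible assignment, and it has no further links. Proper matrices correspond bijectively to admissible assignments. A node $i$ has the same degree $d_i^*$ in all proper matrices.

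The viral state sequence is built from two kinds of \emph{loops}. A loop returns to its initial state and can thus be repeated. The first kind stays for one step in a state $S$ with $1\le|S|\le2k$. Its log-probability is
\begin{equation}\label{eq:psi}
\psi_S(\hat A)=\log\big(1-\delta_T|S|-\beta_T\cut_{\hat A}(S)\big)\in[-\log2,0],
\end{equation}
where the range follows from $\delta_T|S|+\beta_T\cut_{\hat A}(S)=O(1/N)$. For the second kind, let $i$ be a node and let $J$ be a group which forms an occupied pair with the group of $i$. Fix a neighbour $p(i)$ of $i$ in $\mathcal T$, and note that $p(i)\notin J$ by (b). Starting from the state $J\cup\{p(i)\}$, node $i$ is infected and then cured. If $\hat A$ contains $\mathcal T$, then the log-probability is
\begin{equation}\label{eq:phi}
\varphi_{iJ}(\hat A)=\log(\beta_T\delta_T)+\log(1+d_{iJ}),\qquad d_{iJ}=\sum_{j\in J}\hat a_{ij}.
\end{equation}
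A \emph{loop sum} is a sum of polynomially many terms \eqref{eq:psi} and \eqref{eq:phi}, counted with repetition. One loop sum singles out the proper matrices and does not distinguish between them.

\begin{lemma}[Enforcing Proper Matrices]\label{lem:proper}
In polynomial time, one can compute a loop sum $\Phi$ which has the same value $\Phi^*$ for all proper matrices and is at most $\Phi^*-1$ for all other matrices that contain $\mathcal T$.
\end{lemma}
\begin{proof}
Appendix \ref{app:proper}.
\end{proof}

A second loop sum counts the violated clauses. A loop cannot occur a negative number of times, so each interaction is at first available with one sign only. The prescribed sums of the blocks supply the other sign.

\begin{lemma}[Expressing the Clauses]\label{lem:clauses}
In polynomial time, one can compute a loop sum $\Psi$ such that $\Psi(\hat A)\ge\Psi(\hat A')+1$ whenever $\hat A$ and $\hat A'$ are proper and $\hat A$ violates fewer clauses than $\hat A'$.
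\end{lemma}
\begin{proof}
Appendix \ref{app:clauses}.
\end{proof}

It remains to join the loops into a single sequence.

\begin{lemma}[From Block Formulas to Viral State Sequences]\label{lem:sequence}
In time polynomial in $N$, one can compute a viral state sequence with the following properties.
\begin{enumerate}
\item It has positive probability under every matrix that contains $\mathcal T$.
\item At most $\max\{s+1,2k\}+2$ nodes are infected at any time.
\item Every near-optimal matrix is proper and violates the smallest number of clauses among all proper matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:sequence}.
\end{proof}

Lemma \ref{lem:sequence} does not depend on any complexity hypothesis. Since $\eta$ in \eqref{eq:rate} is arbitrarily small, it leads to our main theorem.

\begin{theorem}[Exhaustive Search is Essentially Optimal]\label{thm:main}
Assume \eqref{eq:T}, fix $0<\varepsilon<1/2$, and let $A_N$ be any connected $N\times N$ adjacency matrix for each $N$. Consider the task of computing an $\varepsilon$-estimate for every viral state sequence of positive probability under $A_N$.
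\begin{enumerate}
\item Under SETH, the task cannot be solved in time $2^{(1-\varepsilon)L}(nN)^{O(1)}$.
\item Under ETH, the task cannot be solved in time $2^{o(N^2)}(nN)^{O(1)}$.
\item If $A_N$ is computable in time polynomial in $N$, then the task is NP-hard under polynomial-time Turing reductions.
\end{enumerate}
Statements 2 and 3 hold even if at most eight nodes are infected at any time. All three statements apply in particular to computing $\AML$.
\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

None of the three tolerances can be relaxed substantially. The likelihood is a product of $n-1$ rational numbers, so exhaustive search finds $\AML$ in time $2^L(nN)^{O(1)}$. A uniformly random matrix agrees with $\AML$ on at least $L/2$ pairs with probability at least $1/2$. Finally, if $\rho\le1/2$, then the log-likelihood of the complete graph is within $n\log 2$ of the maximum, because this graph maximises every infection probability and gives probability at least $1/2$ to every step without change.

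The interaction between disjoint node pairs is necessary for statement 1. Suppose that $f=F_1+\dots+F_N$, where $F_i$ depends only on row $i$ of $\hat A$. This is the case for the sequences in \cite{PVM}, and also for the log-likelihood of the continuous-time process, in which the cut size appears linearly. Standard dynamic programming then applies. For each choice of the links between $\{1,\dots,j\}$ and $\{j+1,\dots,N\}$, store the maximum of $F_1+\dots+F_j$ over the links inside $\{1,\dots,j\}$. This table has at most $2^{N^2/4}$ entries, and it yields the next table in $2^{N^2/4+O(N)}$ steps. Such objective functions can hence be maximised with $2^{L/2+O(N)}$ evaluations.

\section{Reduction of Set Cover to SIS Network Reconstruction}\label{sec:ratio}

Definition \ref{def:weak} measures the loss in log-likelihood additively. For a relative measure, let $C=-f$, and say that $\hat A$ has \emph{ratio} $r$ if $C(\hat A)\le r\,C(\AML)$. In contrast to Theorem \ref{thm:main}, the difficulty now depends on the true graph.

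\begin{theorem}[Relative Error of the Log-Likelihood]\label{thm:ratio}
Assume \eqref{eq:T}. Let $A_N$ be connected, computable in time polynomial in $N$ and of maximum degree $\Delta=\Delta(N)$. Consider the viral state sequences of length $n\ge 2$ and of positive probability under $A_N$.
\begin{enumerate}
\item For a constant $c=c(\beta,\delta,c_0)>0$, finding a matrix of ratio $1+c\min\{\Delta,\log n\}$ is NP-hard under polynomial-time Turing reductions.
\item If $\rho\le1/2$ and $N$ is sufficiently large, then a matrix of ratio $2+2\log n$ can be found in polynomial time without knowledge of $A_N$, and $A_N$ itself has ratio $3+2\tau\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:ratio}.
\end{proof}

In particular, if $\rho\le1/2$, the true graph is unrestricted and $\mathrm P\ne\mathrm{NP}$, then the best ratio attainable in polynomial time is of order $\log n$.

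\section{Conclusions}

A viral state sequence of polynomial length can encode a satisfiability problem in all but an arbitrarily small fraction of the node pairs. Under SETH and \eqref{eq:T}, the worst-case complexity of ML reconstruction for the sampled-time SIS process is therefore $2^{(1-o(1))N(N-1)/2}$, up to polynomial factors. Beating a coin toss by a fixed margin has the same exponent.

The hard sequences are possible under the true graph, but they are not typical for it. Accordingly, our results limit the approximation of the ML estimate, and they do not limit the recovery of the true graph from a long random trajectory. The optimal exponent for the continuous-time likelihood, which is at most half of the exponent found here, remains open.

\appendix

\section{Proof of Lemma \ref{lem:place}}\label{app:place}

We label the groups by words, and we occupy only pairs of groups whose words differ in every position. Producing induced matchings by exchanging letters between two such words is an idea of Alon, Moitra and Sudakov \cite[Section 2.2]{AMS}. Here the pattern of overlapping matchings is dictated by the formula, and we also have to distribute the blocks evenly.

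\subsection{Assigning Words to Blocks}

Let $\Gamma$ be the graph on $Y$ in which two blocks are adjacent if they share a clause. Its maximum degree is at most $kD$, so a greedy colouring splits its links into $2kD$ matchings, some of which may be empty. We process every matching twice, once in a \emph{straight} round and once in a \emph{crossed} round. This gives $r=4kD$ rounds. Choose an integer $q\ge2$ with
\begin{equation}\label{eq:q}
(1-1/q)^r>1-\eta.
\end{equation}
Each block $y$ receives two words $u_y,v_y\in\{1,\dots,q\}^r$, one letter per word and round. The \emph{class} of $y$ is the ordered pair of the prefixes constructed so far.

In a round, write each link of the current matching as an ordered pair $(y,z)$. Sort these pairs into bins according to the class of $y$ and the class of $z$. Sort the unmatched blocks into further bins according to their class. Within each bin, deal out the $q(q-1)$ ordered pairs $(\alpha,\alpha')$ of different letters cyclically. An unmatched block appends $\alpha$ to its first word and $\alpha'$ to its second word, and so does the block $y$ of a pair $(y,z)$. The block $z$ appends $(\alpha,\alpha')$ in a straight round and $(\alpha',\alpha)$ in a crossed round.

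There are $O(1)$ bins. Hence a round splits every class into $q(q-1)$ classes whose sizes are equal up to $O(1)$. After the last round, we have:
\begin{enumerate}
\item[(i)] The words $u_y$ and $v_y$ differ in every position.
\item[(ii)] If $y$ and $z$ are adjacent in $\Gamma$, then each of $u_y,v_y$ agrees with each of $u_z,v_z$ in some position.
\item[(iii)] Each unordered pair of words is received by at most
\[
\frac{2|Y|}{(q(q-1))^r}+O(1)\le\frac{1-\eta}{(1-1/q)^r}\cdot\frac{N^2}{s^2q^{2r}}+O(1)
\]
blocks, where we used \eqref{eq:rate}.
\end{enumerate}

\subsection{Assigning Groups to Blocks}

Give each of the $q^r$ words to $\lfloor N/(sq^r)\rfloor$ groups, with at most one word per group. Consider two different words $u,v$. Since $\mathcal T$ has $N-1$ links, at least $N^2/(s^2q^{2r})-O(N)$ pairs of groups carry the words $u,v$ and are not joined by a link of $\mathcal T$. By \eqref{eq:q}, this exceeds the bound in (iii) for large $N$. We can thus give every block $y$ its own such pair $U_y,V_y$, with the words $u_y,v_y$. This proves (a) and (b).

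In the situation of (c), the words of $X$ and $X'$ agree in some position by (ii). By (i), the pair $\{X,X'\}$ is not occupied. The same holds for $\{X,X''\}$, where $X''$ is the other group of $z$. Since $\{X',X''\}$ is occupied, it follows that $X\ne X'$.

\section{Proof of Lemma \ref{lem:proper}}\label{app:proper}

Let $\hat A$ contain $\mathcal T$, and fix a node $i$. Sums over $J$ run over the groups that form an occupied pair with the group of $i$; there may be none. Let $h_{iJ}\in\{0,\dots,s\}$ be the prescribed value of the row or column sum $d_{iJ}$. Let $r_i$ be the number of links at $i$ that lie neither in $\mathcal T$ nor in a block. The degree $d_i$ of $i$ in $\hat A$ satisfies
\begin{equation}\label{eq:degree}
d_i-d_i^*=r_i+\sum_J(d_{iJ}-h_{iJ}).
\end{equation}
The matrix $\hat A$ is proper if and only if $r_i=0$ and $d_{iJ}=h_{iJ}$ for all $i$ and $J$.

Put $\xi_i=1-\delta_T-\beta_Td_i^*\ge1/2$ and $m_i=\lceil\xi_i/\beta_T\rceil$. Then $\lambda_i=m_i\beta_T/\xi_i$ lies in $[1,1+2\beta_T]$. Define
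\[
\Phi_i=m_i\psi_{\{i\}}+\sum_J(1+h_{iJ})\varphi_{iJ}.
\]
This function has the same value $\Phi_i^*$ for all proper matrices. From $\log(1-u)\le-u$ for $u<1$ and from \eqref{eq:degree}, we obtain
\begin{align*}
\Phi_i(\hat A)-\Phi_i^*
&=m_i\log\Big(1-\frac{\beta_T(d_i-d_i^*)}{\xi_i}\Big)+\sum_J(1+h_{iJ})\log\frac{1+d_{iJ}}{1+h_{iJ}}\\
&\le-\lambda_ir_i+\sum_J\Big[(1+h_{iJ})\log\frac{1+d_{iJ}}{1+h_{iJ}}-\lambda_i(d_{iJ}-h_{iJ})\Big].
\end{align*}
Since $\log u<u-1$ for positive $u\ne1$, there is a rational constant $\gamma=\gamma(s)\in(0,1]$ such that
\[
(1+h)\log\frac{1+d}{1+h}-(d-h)\le-\gamma\qquad\text{for all different }d,h\in\{0,\dots,s\}.
\]
A bracket above is thus zero if $d_{iJ}=h_{iJ}$, and at most $-\gamma+2s\beta_T\le-\gamma/2$ otherwise. Moreover, $-\lambda_ir_i\le-1$ if $r_i\ne0$. Hence $\Phi=\lceil2/\gamma\rceil\sum_i\Phi_i$ has the required values. It has polynomially many terms by \eqref{eq:T}.

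\section{Proof of Lemma \ref{lem:clauses}}\label{app:clauses}

In this appendix, all functions are restricted to proper matrices, and ``const'' denotes a number that is the same for all of them. A \emph{selection} is a non-empty set $R$ of variables from pairwise different blocks, such that these blocks occur in a common clause. The variables themselves need not occur in that clause. There are $O(N^2)$ selections, and each has at most $k$ elements. We write $z_R=\prod_{e\in R}\hat a_e$.

\subsection{Isolating the Variables of a Selection}

Let $S(R)$ be the set of end nodes of the pairs in $R$. By Lemma \ref{lem:place}(c), it has $2|R|$ elements, and the only variables with both ends in $S(R)$ are those of $R$. Every other pair inside $S(R)$ is therefore a link if and only if it belongs to $\mathcal T$. A cut size equals the sum of the degrees in the set minus twice the number of links inside the set. Since the degrees are fixed,
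\[
\cut_{\hat A}(S(R))=\mathrm{const}-2\sum_{e\in R}\hat a_e.
\]
Consequently,
\[
\psi_{S(R)}=g_R\Big(\sum_{e\in R}\hat a_e\Big),\qquad g_R(u)=\log(\xi_R+2\beta_Tu),
\]
where $\xi_R=1-O(1/N)$ is a rational number that is computable from $\mathcal T$ and the degrees $d_i^*$.

Let $c_{R,j}=\sum_{l=0}^j(-1)^{j-l}\binom jl g_R(l)$ be the $j$-th forward difference of $g_R$ at zero. Newton's formula $g_R(u)=\sum_jc_{R,j}\binom uj$ for $u\in\{0,\dots,|R|\}$ gives
\begin{equation}\label{eq:newton}
\psi_{S(R)}=\mathrm{const}+\sum_{\emptyset\ne Q\subseteq R}c_{R,|Q|}\,z_Q.
\end{equation}
By the mean value theorem for differences, for $1\le j\le|R|$ there is a $\theta\in[0,j]$ with
\begin{equation}\label{eq:coeff}
c_{R,j}=g_R^{(j)}(\theta)=(-1)^{j-1}(j-1)!\Big(\frac{2\beta_T}{\xi_R+2\beta_T\theta}\Big)^j.
\end{equation}
Thus $c_{R,j}$ has the sign $(-1)^{j-1}$, and $|c_{R,j}|=\Theta(\beta_T^j)$.

\subsection{Obtaining Both Signs}

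We claim that, for every selection $R$ of size $r$, both $z_R$ and $-z_R$ can be written as
\begin{equation}\label{eq:cone}
\mathrm{const}+\sum_Qw_Q\psi_{S(Q)}\qquad\text{with}\quad0\le w_Q=O(\beta_T^{-r}),
\end{equation}
where $Q$ runs over the $O(1)$ selections that use only blocks of $R$. We use induction on $r$. By \eqref{eq:newton} and \eqref{eq:coeff},
\begin{equation}\label{eq:firstsign}
(-1)^{r-1}z_R=\mathrm{const}+\frac{\psi_{S(R)}}{|c_{R,r}|}-\sum_{\emptyset\ne Q\subsetneq R}\frac{c_{R,|Q|}}{|c_{R,r}|}\,z_Q.
\end{equation}
For $r=1$, the sum is empty. For $r>1$, the induction hypothesis represents each $z_Q$ with the sign that is needed. The resulting weights are $O(\beta_T^{|Q|-r})\cdot O(\beta_T^{-|Q|})=O(\beta_T^{-r})$. This proves the claim for the sign $(-1)^{r-1}$ and all selections of size $r$.

For the other sign, let $R'$ run over the $s^{2r}$ selections with one variable from each block of $R$. The sum $\sum_{R'}z_{R'}$ is the product of the numbers of ones in these $r$ blocks, and these numbers are prescribed. Hence
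\begin{equation}\label{eq:secondsign}
(-1)^rz_R=\mathrm{const}+\sum_{R'\ne R}(-1)^{r-1}z_{R'}.
\end{equation}
Every term on the right-hand side has just been represented. This completes the induction.

\subsection{Choosing Integer Multiplicities}

Let $v(\hat A)$ be the number of violated clauses. The indicator that a clause is violated is a product of factors $\hat a_e$ and $1-\hat a_e$ from pairwise different blocks. It expands into a constant and at most $2^k$ terms $\pm z_R$. By \eqref{eq:cone},
\[
-v=\mathrm{const}+\sum_Qw_Q\psi_{S(Q)}
\]
with non-negative, polynomially bounded weights $w_Q$. Let $K=O(N^2)$ be a positive integer that bounds the number of selections. Choose non-negative integers $m_Q$ with $|m_Q-2Kw_Q|\le1$, and put $\Psi=\sum_Qm_Q\psi_{S(Q)}$. If $v(\hat A)<v(\hat A')$, then the range in \eqref{eq:psi} yields
\[
\Psi(\hat A)-\Psi(\hat A')\ge2K-K\log2\ge1.
\]

By \eqref{eq:firstsign} and \eqref{eq:secondsign}, the contribution of a clause to a weight arises from logarithms of known rational numbers by $O(1)$ arithmetic operations. All intermediate values are polynomially bounded, and all divisors are $\Omega(\beta_T^k)$. Evaluating the logarithms to $O(\log N)$ bits therefore suffices to find the integers $m_Q$, which takes polynomial time.

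\section{Proof of Lemma \ref{lem:sequence}}\label{app:sequence}

\subsection{Combining the Loop Sums}

Call a matrix \emph{good} if it is proper and violates the smallest number of clauses among all proper matrices. Let $m_\Psi$ be the number of terms of $\Psi$, all of which are of the kind \eqref{eq:psi}. Define the loop sum
\[
F=(m_\Psi+1)\Phi+\Psi,
\]
and let $A^*$ be a good matrix. Then
\begin{equation}\label{eq:gap}
F(\hat A)\le F(A^*)-1\qquad\text{if $\hat A$ contains $\mathcal T$ and is not good.}
\end{equation}
If $\hat A$ is proper, this is Lemma \ref{lem:clauses}. Otherwise, the first part of $F$ loses at least $m_\Psi+1$ by Lemma \ref{lem:proper}, while $\Psi$ gains at most $m_\Psi\log2$.

\subsection{Connecting the Loops}

Any non-empty state can be transformed into any non-empty state $S$ as follows. Cure all infected nodes but one. From the remaining node, follow a closed walk that traverses each link of $\mathcal T$ twice. When the walk moves from $i$ to $j$, infect $j$ if it is susceptible, and then cure $i$ unless $i\in S$. At the end, cure the last node of the walk unless it belongs to $S$.

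This \emph{connection} has at most $5N$ transitions, and at most $|S|+2$ nodes are infected during the walk. Under every matrix that contains $\mathcal T$, each of its transitions has a probability between $\min\{\beta_T,\delta_T\}$ and $1$.

\subsection{Constructing the Complete Sequence}

The sequence starts with one infected node, which moves along such a closed walk by the transitions $\{i\}\to\{i,j\}\to\{j\}$. Because of this initial part, $f(\hat A)=-\infty$ unless $\hat A$ contains $\mathcal T$. Next, for each of the $m$ terms of $F$, counted with repetition, we connect to the initial state of the corresponding loop and run this loop $M$ times. The first two properties of the lemma hold by construction.

Outside the loops, there are at most $5N(m+1)$ transitions, and each has log-probability at least $-O(\log N)$ if $\hat A$ contains $\mathcal T$. We can therefore compute a polynomially bounded integer $W\ge1$, independent of $M$, such that $n\le WM$ and
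\[
MF(\hat A)-W\le f(\hat A)\le MF(\hat A)\qquad\text{if $\hat A$ contains $\mathcal T$.}
\]
Choose $M=(4W)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $N$. Then $W\le M/4$ and $n^{1-\varepsilon}\le WM^{1-\varepsilon}\le M/4$. If $\hat A$ contains $\mathcal T$ and is not good, then \eqref{eq:gap} gives
\[
f(\hat A)\le f(A^*)-M+W<f(\AML)-n^{1-\varepsilon}.
\]
Hence every near-optimal matrix is good.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In statements 1 and 2, the matrices $A_N$ need not be computable. We therefore try all $N^{N-2}=2^{o(N^2)}$ labelled trees $\mathcal T$, at least one of which is a spanning tree of $A_N$. A call of the assumed algorithm is aborted if it exceeds its time bound, and a formula is declared satisfiable only after a satisfying assignment has been verified. Wrong trees can thus do no harm.

\subsection{The First Statement}

Suppose that an $\varepsilon$-estimate can be computed in time $2^{(1-\varepsilon)L}(nN)^{O(1)}$. With the binary entropy function $H$, put
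\[
\mu=\max\{1-\varepsilon,\;H(1/2-\varepsilon)\}<1.
\]
Choose a rational $\eta\in(0,1)$ with $2\eta+\mu/(1-\eta)<1$, and an integer $s$ with $2\log_2(s+1)\le\eta s$. These choices do not depend on $k$.

Given a $k$-CNF formula on $\nu$ variables, apply the sparsification lemma with the parameter $\eta$. In each resulting formula, a variable shares a clause with at most $c(k-1)$ other variables. Colour the variables greedily with $ck$ colours such that the variables of each clause have different colours. Cut each colour class into blocks of $s^2$ variables, and fill up its last block with dummy variables. Then $s^2|Y|=\nu+O(1)$, and each block occurs in at most $D=cs^2$ clauses.

Enumerate all attainable row and column sums of the blocks. There are at most
\[
(s+1)^{2s|Y|}\le2^{\eta s^2|Y|}=O(2^{\eta\nu})
\]
choices. In total, we obtain $O(2^{2\eta\nu})$ block formulas. The given formula is satisfiable if and only if one of them has an admissible satisfying assignment.

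For each block formula, take the smallest $N$ that satisfies \eqref{eq:rate}, so that $L=\nu/(1-\eta)+O(\sqrt\nu)$. For each tree, construct the sequence of Lemma \ref{lem:sequence} and run the algorithm on it. List all adjacency matrices that differ from its output in at most $(1/2-\varepsilon)L$ pairs. There are at most $2^{H(1/2-\varepsilon)L}$ of them. For each, test whether its blocks satisfy the given formula.

Suppose that the block formula has an admissible satisfying assignment and that $\mathcal T$ is a spanning tree of $A_N$. Then the sequence has positive probability under $A_N$, and the list contains a near-optimal matrix. By Lemma \ref{lem:sequence}, this matrix passes the test. We have thus solved $k$-SAT in time
\[
2^{(2\eta+\mu/(1-\eta)+o(1))\nu}
\]
for every fixed $k$, which contradicts SETH.

\subsection{The Second and Third Statements}

We copy one variable many times, which is a standard device for the Hamming approximation of witnesses \cite{FLN,SY}. Consider a 3-CNF formula on $\nu$ variables, each of which occurs in a bounded number of clauses, and select one variable $z$.

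Use $s=2$ and $\eta=\varepsilon/2$, and prescribe all row and column sums to be one. An admissible block has the form
\[
\begin{pmatrix}b&1-b\\1-b&b\end{pmatrix},\qquad b\in\{0,1\},
\]
and the clauses will refer to its upper left entry. Choose a sufficiently large $N=O(\sqrt\nu)$ with $4\nu+4\le\varepsilon L/2$, and take $\lfloor(1-\eta)L/4\rfloor$ blocks. Of these, $\nu$ blocks represent the variables of the formula. The others are \emph{copies}. Arrange the block of $z$ and the copies in a chain, and add two clauses for each pair of consecutive blocks which state that their bits are equal. The result is a $(2,3,D)$-block formula with constant $D$. The copies take up at least
\[
(1-\varepsilon/2)L-4-4\nu\ge(1-\varepsilon)L
\]
node pairs. In the sequence of Lemma \ref{lem:sequence}, at most eight nodes are infected at any time.

Suppose that the formula is satisfiable and that $\mathcal T$ is a spanning tree of $A_N$. Every near-optimal matrix then encodes a satisfying assignment, and each entry of each copy determines the value of $z$ in this assignment. An $\varepsilon$-estimate differs from one such matrix in at most $(1/2-\varepsilon)L<(1-\varepsilon)L/2$ pairs. A majority vote over the entries of the copies therefore returns a value of $z$ which extends to a satisfying assignment. We fix this value by a unit clause and continue with the next variable. After $\nu$ calls with the same $N$, we have a satisfying assignment.

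If $A_N$ is computable in polynomial time, then so is a spanning tree. The procedure is then a polynomial-time reduction from 3-SAT with at most four occurrences per variable, which proves statement 3.

If each call takes time $2^{o(N^2)}(nN)^{O(1)}$, then the procedure takes time $2^{o(\nu)}$, even when it is repeated for all trees. With the sparsification lemma, 3-SAT could then be solved in time $O(2^{\alpha\nu})$ for every $\alpha>0$. This proves statement 2.

\section{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

Every observed infection has to be explained by a link to an infected node, which is a covering condition. Hitting sets were used for learning networks from SIR cascades in \cite{LSC}, and set cover was used for the hardness of outbreak reconstruction in \cite{MAV}.

\subsection{The Lower Bound}

Dinur and Steurer \cite[Corollary 1.5]{DS} proved that, for every $\alpha>0$, it is NP-hard to approximate set cover within a factor $(1-\alpha)\log m$ on instances of size $m$. Take an instance of large size $m$. It has at most $m$ sets and at most $m$ elements, and we may assume that every element lies in a set. Put $g=\lfloor\frac12\log m\rfloor$ and $N=2m+1$, and fix a rational $\eta\in(0,1)$ with
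\begin{equation}\label{eq:eta}
1+(2+\tau)\eta<\frac{1+\tau}{1+\tau/2}.
\end{equation}
Label a node of degree $\Delta$ in $A_N$ as node 1, and let $\Lambda$ be a set of $d=\min\{\Delta,\lfloor\eta g\rfloor\}\ge1$ of its neighbours. Call the nodes outside $\{1\}\cup\Lambda$ \emph{ordinary}. Represent the sets of the instance by different ordinary nodes. For an element $u$, let $S_u$ consist of the nodes whose sets contain $u$.

Let $W=\lceil N^3/\beta_T\rceil$. For each $\kappa\in\{1,\dots,m\}$, construct the following sequence, which starts with all nodes infected.
\begin{enumerate}
\item For each element $u$ in turn, cure all nodes outside $\{1\}\cup S_u$. Infect and immediately cure each node of $\Lambda$, one after the other. Then infect all susceptible nodes in the order of a breadth-first search of $A_N$ from node 1.
\item Cure all ordinary nodes, and stay in the state $\{1\}\cup\Lambda$ for $W$ steps.
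\item Cure the nodes of $\Lambda$, and stay in the state $\{1\}$ for $g\kappa W$ steps.
\end{enumerate}
This sequence has polynomial length and positive probability under $A_N$. Its $O(N^2)$ infections and curings contribute $O(N^2\log N)$ to $C(\hat A)$ whenever $C(\hat A)$ is finite. Put $B=g\kappa W\delta_T\ge N^3/\tau$.

Let $\kappa$ be the size of a minimum cover. Consider the graph which consists of a clique on the ordinary nodes and of all links between $\Lambda$ and a minimum cover. It makes every observed infection possible, because node 1 is infected throughout and each infection occurs while some set $S_u$ is infected. In parts 2 and 3, its probabilities of a change are $o(1)$. Hence
\begin{align}
C(\AML)&\le(1+o(1))\big(W(d+1)\delta_T+Wd\kappa\beta_T+B\big)+O(N^2\log N)\nonumber\\
&\le\big(1+(2+\tau)\eta+o(1)\big)B.\label{eq:yes}
\end{align}
Let $\hat A$ have ratio $1+\tau d/2$. The quotient $(1+\tau d)/(1+\tau d/2)$ increases with $d$. For large $m$, \eqref{eq:eta} and \eqref{eq:yes} therefore give
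\begin{equation}\label{eq:small}
C(\hat A)<(1+\tau d)B.
\end{equation}

Suppose that, in $\hat A$, every node of $\Lambda$ is adjacent to node 1 or has at least $g\kappa$ ordinary neighbours. Applying $-\log(1-p)\ge p$ to parts 2 and 3 yields
\[
C(\hat A)\ge B+W\beta_T\cut_{\hat A}(\{1\}\cup\Lambda)+g\kappa W\beta_T\cut_{\hat A}(\{1\})\ge(1+\tau d)B,
\]
which contradicts \eqref{eq:small}. Thus some node of $\Lambda$ is not adjacent to node 1 and has fewer than $g\kappa$ ordinary neighbours. Since $C(\hat A)$ is finite, part 1 forces this node to have a neighbour in every $S_u$. Its neighbours therefore contain a cover of size less than $g\kappa$.

By trying all $\kappa$ and keeping the smallest cover found, we approximate set cover within the factor $g\le\frac12\log m$. Finally, $\log n=O(g)$, so that $c\min\{\Delta,\log n\}\le\tau d/2$ for a suitable constant $c>0$.

\subsection{The Upper Bounds}

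Write $C=C_1+C_2+C_3$ for the contributions of the curings, the infections and the steps without change. The term $C_1$ does not depend on $\hat A$. If $\hat A$ makes all observed infections possible, then each of them has a probability between $\beta_T$ and $N\beta_T$, and $N\beta_T\le\beta_T^{1/3}$ for large $N$. Hence $C_2(\hat A)\le3C_2(\AML)$.

Put $b=\delta_T\sum|S|$ and $w(\hat A)=\beta_T\sum\cut_{\hat A}(S)$, where both sums run over the steps without change and $S$ is the state at that step. Since $\rho\le1/2$ and $p\le-\log(1-p)\le2p$ on $[0,1/2]$,
\[
b+w(\hat A)\le C_3(\hat A)\le2\big(b+w(\hat A)\big).
\]
The function $w$ is linear in the links, with non-negative coefficients. Minimising it under the condition that all infections are possible is a weighted set cover problem, whose elements are the fewer than $n$ infections and whose sets are the node pairs. The greedy algorithm solves weighted set cover on at most $n$ elements within a factor $1+\log n$ \cite{Chvatal}. Since $\AML$ is a feasible cover, the output satisfies $w(\hat A)\le(1+\log n)w(\AML)$. It thus has ratio $\max\{3,2+2\log n\}=2+2\log n$.

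The true matrix $A_N$ also makes all infections possible. From $\cut_{A_N}(S)\le\Delta|S|$ we get $w(A_N)\le\tau\Delta b$, and thus $C_3(A_N)\le2(1+\tau\Delta)C_3(\AML)$. Hence $A_N$ has ratio $3+2\tau\Delta$.

\end{document}
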